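\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Seq}[1]{\underline{#1}}
\newcommand{\US}{\underline{\Uc}}
\newcommand{\XS}{\underline{\Xc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\term}[1]{\textbf{\textit{#1}}}

\title{A square-root law for stochastic fading memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

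\begin{document}
\maketitle

\begin{abstract}
Ortega and Rossmannek showed that the output law of a stochastically contractive state-space system is a continuous function of the input law for the Wasserstein distance. The modulus of this continuity is determined here. Suppose that the state space is bounded, that the state map is Lipschitz in an $m$-dimensional input, and that the contraction outpaces the weights on the sequence spaces. Then an input error $\eps$ causes an output error of order at most $m^{1/4}\sqrt{\eps}$, however strongly individual inputs expand the states. An explicit system shows that both exponents are optimal and that no uniform modulus exists for infinite-dimensional inputs. When the Lipschitz constant in the state is prescribed, the optimal H\"older exponent is computed, and an echo state network with one neuron attains it. On unbounded state spaces there is no universal exponent: for the GARCH model, the exact exponent at an iid input is $1-1/s$, where $s$ is a weighted version of Kesten's tail index. All lower bounds use stationary, finitely dependent inputs.
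\end{abstract}

\noindent\textbf{Keywords:} state-space system, fading memory property, stochastic contractivity, Wasserstein distance, echo state network, GARCH.

\section{Introduction}

A generative model for time series turns the law of a process of covariates into the law of a process of responses. The first law is rarely known exactly. It is estimated or replaced by a convenient surrogate, and the model is useful only if a small error at this stage causes a small error in what is generated. This paper determines how the two errors compare for models built from state-space systems.

A \term{state-space system} is a recursion $x_t=f(x_{t-1},u_t)$ governed by a continuous \term{state map} $f\colon\Xc\times\Uc\to\Xc$. It has the \term{echo state property} \cite{Jaeger} if each input sequence determines exactly one state sequence, and the \term{fading memory property} \cite{BoydChua} if this dependence is continuous. When $f$ is Lipschitz in the input and a sufficiently strong contraction in the state, the dependence is Lipschitz for weighted norms \cite{GO}.

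Building on \cite{MO}, Ortega and Rossmannek \cite{OR} treat random inputs with serial dependence. They require only that $f$ contract in conditional $p$-th mean, a type of condition also used by Debaly and Truquet \cite{DT} to construct stationary solutions. Their stochastic echo state theorem attaches an output law to each such input law and asserts that this map is continuous for Wasserstein distances. We call this continuity \term{stochastic fading memory}. The theorem gives no rate, and the sequel \cite{OR2} also treats fading memory as a topological property. If $f$ is $L$-Lipschitz in the state, the argument of \cite{OR} can be made quantitative, but the resulting H\"older exponent tends to zero as $L$ grows. In the other direction, nothing in \cite{OR} excludes a Lipschitz estimate.

We find the exact answer between these extremes. For bounded systems that are Lipschitz in an $m$-dimensional input, the worst modulus of continuity is of order
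\[
\min\{1,\,m^{1/4}\sqrt{\eps}\}
\]
(Theorem~\ref{thm:sqrt}). The upper bound involves neither the dimension of the state space nor a modulus of continuity of $f$ in the state. If $L$ is prescribed, the optimal exponent is an explicit number that decreases to $1/2$ as $L\to\infty$, and the single neuron $f(x,u)=\tanh(Lx+u)$ attains it (Theorem~\ref{thm:gain}). Thus stochastic fading memory fails to be Lipschitz for the simplest echo state network. Boundedness cannot be dropped. For the GARCH model we compute the exact exponent at a fixed iid input (Theorem~\ref{thm:garch}), and it can be arbitrarily small.

These effects arise because an optimal coupling of two input processes may look into the future. It can insert a tiny perturbation only on those rare paths on which the system is about to amplify it. Perturbation bounds for Markov chains, such as those of Rudolf and Schweizer \cite{RS}, compare one-step kernels and do not meet this difficulty. It is well known in adapted optimal transport, and our examples elaborate the standard one in that field, in which a small early signal is tied to a large later one \cite{BBBE}.

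The closest quantitative results that we know of concern the adapted Wasserstein distance over a finite horizon. Blanchet, Larsson, Park, and Wiesel \cite{BLPW} bound it by a multiple of $\sqrt{W_1}$ for laws with Lipschitz conditional kernels. Acciaio, Hou, and Pammer \cite{AHP} obtain sharp exponents for laws with Sobolev densities. Stochastic contractivity provides neither kind of regularity, and our horizon is infinite. Like \cite{BLPW}, we obtain a square root by smoothing, but we control the smoothing error through the system and assume nothing further about the input law. The trade-off behind the factor $m^{1/4}$ is familiar from randomized smoothing in optimization \cite{DBW}.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the three theorems and discusses them in remarks and an example. Section~\ref{sec:proofs} proves them, beginning with a general approximation result. Section~\ref{sec:conclusion} concludes, and the appendix verifies two remarks.

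\section{Preliminaries}\label{sec:prelim}

We first introduce the metrics, then the admissible inputs and their outputs, and finally the special inputs that appear in the lower bounds. The numbers $p\in[1,\infty)$, $\kappa\in(0,1)$, and $\gamma>1$ are fixed, and $\rho=\kappa^{1/p}$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|_p$ for $L^p$-norms of random variables.

\subsection{Sequence spaces and Wasserstein distances}

Time runs over $\Z_-=\{\dots,-2,-1\}$. The state space $(\Xc,d)$ is a complete separable metric space with a base point $x_*$. Except in Theorem~\ref{thm:garch}, the input space is $\Uc=\R^m$ with the metric $d_{\Uc}(u,u')=\min\{1,|u-u'|\}$, where $\R^\infty$ means $\ell^2$. We use the geometric weights $w_t=(\gamma-1)\gamma^t$, which sum to one, and set
\[
d_{\XS}(\Seq x,\Seq x')=\sum_{t\le-1}w_t\,d(x_t,x_t'),\qquad
d_{\US}(\Seq u,\Seq u')=\sum_{t\le-1}w_t\,d_{\Uc}(u_t,u_t').
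\]
The truncation in $d_{\Uc}$ makes $d_{\US}$ induce the product topology, as required in \cite{OR}. The \term{Wasserstein distance} $W_p$ between two laws is the infimum, over all couplings, of the $L^p$-norm of the distance.

\subsection{Contractive inputs and their outputs}

\begin{definition}[\textbf{Stochastic contractivity}]
Let $\Mc(f)$ be the set of laws $\Xi$ of input processes $\Seq U$ such that, almost surely, for all $t\le-1$ and $x,x'\in\Xc$,
\begin{equation}\label{eq:contr}
\E\big[d(f(x,U_t),f(x',U_t))^p\,\big|\,(U_i)_{i<t}\big]\le\kappa\,d(x,x')^p .
\end{equation}
The expectation is taken under a regular conditional law.
\end{definition}

If $Y$ and $Y'$ are measurable functions of $(U_i)_{i<t}$, then \eqref{eq:contr} gives
\begin{equation}\label{eq:step}
\|d(f(Y,U_t),f(Y',U_t))\|_p\le\rho\,\|d(Y,Y')\|_p .
\end{equation}
Let $\Phi_t^N(\Seq u)$ be the state at time $t$ of the system started from $x_*$ at time $t-N$. Suppose that $\operatorname{diam}\Xc\le2$. By \eqref{eq:step}, $\|d(\Phi_t^N(\Seq U),\Phi_t^{N'}(\Seq U))\|_p\le2\rho^N$ for $N'\ge N$. Hence $\Phi_t^N(\Seq U)$ converges almost surely to a limit $X_t$, and
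\begin{equation}\label{eq:tail}
X_t=f(X_{t-1},U_t),\qquad \|d(X_t,\Phi_t^N(\Seq U))\|_p\le2\rho^N .
\end{equation}
The law $\mu^\Xi$ of $(\Seq X,\Seq U)$ is the stochastic solution that \cite{OR} constructs by the same iteration. The law $\nu^\Xi$ of $\Seq X$ is the \term{stochastic output}.

\subsection{Inputs generation}

The inputs in \cite{OR} have the form $\Seq U=V(\Seq Z)$, where the hidden inputs $Z_t$ are independent and the filter $V$ is continuous and causal. There, \eqref{eq:contr} is imposed conditionally on $(Z_i)_{i<t}$. All such input laws belong to $\Mc(f)$: apply the tower property for a countable dense set of pairs $(x,x')$, and then Fatou's lemma. Our upper bounds therefore cover every filter $V$. For the lower bounds we use a much smaller class.

\begin{definition}
An input process is a \term{contractive block factor} if $U_t=\psi(Z_{t-n},\dots,Z_t)$ for some $n$, a continuous map $\psi$, and iid variables $Z_t$ in a Polish space, and if \eqref{eq:contr} holds conditionally on $(Z_i)_{i<t}$.
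\end{definition}

\begin{remark}\label{rem:filter}
Any countable family of contractive block factors is generated by a single continuous, causal, time-invariant filter (Lemma~\ref{lem:filter}). Each of our lower bounds uses only countably many inputs, so it holds for a fixed $V$.
\end{remark}

\section{The modulus of stochastic fading memory}\label{sec:main}

We now describe the systems under study and the quantity to be estimated. The theorems follow, and their proofs are deferred to Section~\ref{sec:proofs}.

\subsection{Bounded systems and their moduli}

\begin{definition}
For $L\in[1,\infty]$, let $\Sc(m,L)$ be the class of continuous state maps $f\colon\Xc\times\R^m\to\Xc$, on arbitrary state spaces with $\operatorname{diam}\Xc\le2$, that satisfy
\[
d(f(x,u),f(x,u'))\le|u-u'|,\qquad d(f(x,u),f(x',u))\le L\,d(x,x').
\]
The second condition is omitted when $L=\infty$. The \term{fading memory modulus} of $f$ is
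\[
\omega_f(\eps)=\sup\big\{W_p(\nu^\Xi,\nu^{\Xi'})\colon \Xi,\Xi'\in\Mc(f),\ W_p(\Xi,\Xi')\le\eps\big\}.
\]
\end{definition}

Some regularity in the input is needed for any rate, as systems that ignore their state show. The constants are only a normalization. Every bounded system that is uniformly Lipschitz in the input, in particular every echo state network $\tanh(Ax+Cu+b)$, meets them after $d$ is multiplied by a constant. This changes neither $\kappa$ nor $L$. The boundedness and continuity assumptions of \cite{OR} hold automatically on $\Sc(m,L)$.

\subsection{The main results}

The theorem of \cite{OR} assumes $\kappa\gamma<2^{1-p}$. Our first result assumes $\rho\gamma<1$. The two conditions coincide for $p=1$, and the former implies the latter for every $p$ if $\gamma\le2$.

\begin{theorem}[\textbf{Square-root law}]\label{thm:sqrt}
Suppose $\rho\gamma<1$. There are constants $c,C>0$, depending only on $p,\kappa,\gamma$, with the following properties.
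\begin{enumerate}
\item[\upshape(i)] For all $m\in\N$, $f\in\Sc(m,\infty)$, and $\eps>0$,
\[
\omega_f(\eps)\le C\min\{1,m^{1/4}\sqrt\eps\}.
\]
\item[\upshape(ii)] For each $m\in\{2,3,\dots,\infty\}$ there is an $f\in\Sc(m,\infty)$ such that, for all $\eps>0$,
\[
\omega_f(\eps)\ge c\min\{1,m^{1/4}\sqrt\eps\}.
\]
This bound is witnessed by contractive block factors. In particular, for $m=\infty$ the map $\Xi\mapsto\nu^\Xi$ is not uniformly continuous.
\end{enumerate}
\end{theorem}

The next theorem shows exactly what is gained by knowing $L$, and it also covers $\rho\gamma>1$. Put $a=\log(1/\rho)$, $b=\log\gamma$, and $\ell=\log L$, so that $\rho\gamma<1$ means $a>b$. Let $\chi(v)=v/\max\{1,|v|\}$ be the projection onto the unit ball, in any dimension.

\begin{theorem}[\textbf{Optimal exponent for a given Lipschitz constant}]\label{thm:gain}
Let $L\in[1,\infty)$, $m\in\N$, and $a\ne b$. Set
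\[
\theta=\frac{a+\ell}{a+b+2\ell}\quad\text{if }a>b,\qquad\qquad
\theta=\frac{a}{a+b}\quad\text{if }a<b .
\]
\begin{enumerate}
\item[\upshape(i)] Every $f\in\Sc(m,L)$ satisfies $\omega_f(\eps)\le Cm^{(1-\theta)/2}\eps^\theta$, where $C$ depends only on $p,\kappa,\gamma$. If $a<b$, this also holds for $L=\infty$.
\item[\upshape(ii)] On $\Xc=[-1,1]$, let $f(x,u)=\tanh(Lx+u)$ if $a>b$ and $L>1$, and let $f(x,u)=\chi(x+u)$ otherwise. Then $f\in\Sc(1,L)$, and there is a $c>0$ such that $\omega_f(\eps)\ge c\,\eps^\theta$ for all $\eps\in(0,1]$. This bound is witnessed by contractive block factors.
\end{enumerate}
\end{theorem}

\begin{remark}
The continuity proof in \cite{OR} replaces $X_t$ by $\Phi_t^N(\Seq U)$. For $L<\infty$ this leads to a bound of order $\rho^N+(L\gamma)^N\eps$, hence to the exponent $a/(a+b+\ell)$, which vanishes as $L\to\infty$. For $a>b$ the true exponent stays above $1/2$. Its limit $1/2$ shows that the power of $\eps$ in Theorem~\ref{thm:sqrt} is also optimal for $m=1$.
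\end{remark}

\begin{remark}\label{rem:indep}
The failure of a Lipschitz estimate is caused by serial dependence. For $p=1$ and $\kappa\gamma<1$, the map $\Xi\mapsto\nu^\Xi$ is Lipschitz on inputs with independent marginals (Lemma~\ref{lem:indep}). It is not an artifact of the weights either: for $L>1$, the exponent tends to $(a+\ell)/(a+2\ell)<1$ as $\gamma\downarrow1$.
\end{remark}

We turn to an unbounded state space. In the GARCH(1,1) model \cite{Bollerslev}, the variance satisfies $\sigma_t^2=\alpha_0+(\alpha\eta_{t-1}^2+\beta)\sigma_{t-1}^2$. With $X_t=\sigma_t^2/\alpha_0$ and $U_t=\alpha\eta_{t-1}^2+\beta$, this becomes the system
\begin{equation}\label{eq:garch}
f(x,u)=1+ux,\qquad \Xc=[0,\infty),\qquad \Uc=[\beta,\infty),\qquad\beta>0 .
\end{equation}
Here we take $p=1$ and the usual, untruncated distance on both spaces. Condition \eqref{eq:contr} says that the conditional mean of $U_t$ is at most $\kappa$. The iteration converges in $L^1$ to $X_t=1+\sum_{n\ge1}U_tU_{t-1}\cdots U_{t-n+1}$, and $\nu^\Xi$ is again the law of $\Seq X$.

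\begin{theorem}[\textbf{Exact exponent for GARCH}]\label{thm:garch}
Consider \eqref{eq:garch} with $\kappa\gamma<1$. Let $\Xi$ be the law of an iid sequence whose marginal $\xi$ has moments of all orders, has mean $\bar u<\kappa$, and charges $(1/\gamma,\infty)$. Let $s$ be the unique solution in $(1,\infty)$ of
\[
\int u^s\,\xi(du)=\gamma^{1-s}.
\]
Then, as $\eps\to0$,
\[
\sup\big\{W_1(\nu^\Xi,\nu^{\Xi'})\colon\Xi'\in\Mc(f),\ W_1(\Xi,\Xi')\le\eps\big\}=\eps^{\,1-1/s+o(1)} .
\]
The same holds if $\Xi'$ is restricted to contractive block factors with marginal $\xi$.
\end{theorem}

\begin{example}[\textbf{Gaussian GARCH}]
Let $\eta_t$ be iid standard normal, $\alpha>0$, and $\alpha+\beta<\kappa<1/\gamma$. The tail index of $\sigma_t^2$ is the positive root $s_*$ of $\int u^{s_*}\xi(du)=1$ \cite{Kesten,Goldie}. We have $s<s_*$, and $s\to s_*$ as $\gamma\downarrow1$. The exponent $1-1/s$ is below $1/2$ exactly when $\gamma(3\alpha^2+2\alpha\beta+\beta^2)>1$. Thus the square-root law fails for every admissible $\gamma$ once the fourth-moment condition $3\alpha^2+2\alpha\beta+\beta^2<1$ of \cite{Bollerslev} is violated. As $\beta\uparrow1-\alpha$, Jensen's inequality gives $s_*\to1$, so the exponent tends to zero.

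The last observation also applies to bounded innovations with $\E\eta_t^2=1$ and $\eta_t^2$ non-constant. The lower bound then lives on a compact input space, where all standing assumptions of \cite{OR} hold. No fixed H\"older exponent can therefore be added to the stochastic echo state theorem in its full generality.
\end{example}

\begin{remark}
The three theorems also describe the joint law $\mu^\Xi$. The upper bounds are proved for every coupling of the inputs, so they hold for $\mu^\Xi$ after adding $\eps$. The lower bounds carry over because $\nu^\Xi$ is a marginal of $\mu^\Xi$.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

Both upper bounds for bounded systems follow from one approximation result, which we prove first. The lower bounds share a construction principle. We tie a late random choice to an early one. This can be done causally, by changing the late choice, and that description shows that the new law is contractive. The same law is obtained by changing the early choice with knowledge of the future, and that description gives a cheap coupling.

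\subsection{Approximation by Lipschitz functionals}

Embed $\Xc$ isometrically in a separable Banach space $\mathcal E$, so that states can be averaged. For $a\ne b$ set
\[
q=\begin{cases}1&\text{if }a>b,\ L=\infty,\\ (a+\ell)/(b+\ell)&\text{if }a>b,\ L<\infty,\\ a/b&\text{if }a<b.\end{cases}
\]
In all cases $q\le a/b$. The point of the next result is that one approximation serves all input laws.

\begin{proposition}\label{prop:approx}
Let $a\neq b$, $m\in\N$, $f\in\Sc(m,L)$, $t\le-1$, and $\delta\in(0,1]$. There is a map $\Psi\colon\Uc^{\Z_-}\to\mathcal E$ that is $2/(\delta w_t)$-Lipschitz for $d_{\US}$ and satisfies
\[
\|X_t-\Psi(\Seq U)\|_p\le C_0\sqrt m\,\delta^q\qquad\text{whenever }\Seq U\sim\Xi\in\Mc(f).
\]
The constant $C_0\ge1$ depends only on $\rho\gamma$.
\end{proposition}

\begin{proof}
Let $N$ be the least integer with $\delta\gamma^N>1$. Let $J$ be the set of $j\in\{0,\dots,N-1\}$ with $\delta(L\gamma)^j>1$, and let it contain all these $j$ if $L=\infty$. Let $\Seq H$ have independent entries, where $H_{t-j}$ is centred Gaussian with covariance $\delta^2\gamma^{2j}I_m$ for $j\in J$ and all other entries are zero. Define
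\[
\Psi(\Seq u)=\E\,\Phi_t^N(\Seq u+\Seq H).
\]

Suppose $\Seq u$ and $\Seq u'$ differ only at time $t-j$, where $0\le j<N$, by a vector of length $h$. If $j\notin J$, then $\|\Psi(\Seq u)-\Psi(\Seq u')\|\le L^jh\le h/(\delta\gamma^j)$. If $j\in J$, then the laws of $\Seq u+\Seq H$ and $\Seq u'+\Seq H$ are within $h/(\sqrt{2\pi}\,\delta\gamma^j)$ in total variation. A maximal coupling and $\operatorname{diam}\Xc\le2$ give the bound $h/(\delta\gamma^j)$ again. The difference is also at most $2$, and $\delta\gamma^j\le1$. Therefore
\[
\|\Psi(\Seq u)-\Psi(\Seq u')\|\le\frac{2\min\{1,h\}}{\delta\gamma^j}=\frac{2}{\delta w_t}\,w_{t-j}\,d_{\Uc}(u_{t-j},u'_{t-j}).
\]
Changing the $N$ relevant entries one at a time proves the Lipschitz bound.

Now fix a deterministic sequence $\Seq h$. Let $Y_i$ and $Y_i'$ be the states driven by $\Seq U$ and by $\Seq U+\Seq h$, both started from $x_*$ at time $t-N$. Both are adapted to $\Seq U$. The Lipschitz property in the input and \eqref{eq:step} give
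\[
\|d(Y_i,Y_i')\|_p\le\|d(f(Y_{i-1},U_i),f(Y'_{i-1},U_i))\|_p+|h_i|\le\rho\|d(Y_{i-1},Y_{i-1}')\|_p+|h_i| .
\]
So $\|d(Y_t,Y_t')\|_p\le\sum_{j<N}\rho^j|h_{t-j}|$. We average over $\Seq h$ by Minkowski's integral inequality and use \eqref{eq:tail} to get
\[
\|X_t-\Psi(\Seq U)\|_p\le2\rho^N+\sqrt m\,\delta\sum_{j\in J}(\rho\gamma)^j .
\]
Here $\rho^N\le\delta^{a/b}\le\delta^q$. Every term of the sum is at most $\delta^{q-1}$. This is clear if $a>b$ and $L=\infty$. It follows from $j>\log(1/\delta)/(b+\ell)$ if $a>b$ and $L<\infty$, and from $j\le\log(1/\delta)/b$ if $a<b$. Since $\rho\gamma\ne1$, the sum is at most a constant times its largest term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}(i) and Theorem~\ref{thm:gain}(i)]
Let $\Seq U$ and $\Seq U'$ have laws in $\Mc(f)$ and be coupled in any way with $\|d_{\US}(\Seq U,\Seq U')\|_p\le\eps$. Proposition~\ref{prop:approx} gives
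\[
\|d(X_t,X_t')\|_p\le2C_0\sqrt m\,\delta^q+\frac{2\eps}{\delta w_t}.
\]
This also holds for $\delta>1$, because the left side is at most $2$. Choose $\delta^{q+1}=\eps/(w_t\sqrt m)$ and put $\theta=q/(q+1)$. Summing over $t$ yields
\[
\|d_{\XS}(\Seq X,\Seq X')\|_p\le(2C_0+2)\,m^{(1-\theta)/2}\eps^\theta\sum_{t\le-1}w_t^{1-\theta}.
\]
Since $\theta\le a/(a+b)$, the series is bounded in terms of $a$ and $b$. The number $\theta$ equals $1/2$ if $a>b$ and $L=\infty$, and otherwise it is the exponent in Theorem~\ref{thm:gain}. Finally, $\omega_f\le2$.
\end{proof}

\subsection{Proof of the lower bounds for bounded systems}

The first example stores a small vector and occasionally reads it through a large, nearly orthogonal one. A slight tilt of the stored vector then reverses the sign of the reading.

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}(ii)]
Let $m<\infty$ and $k=\lfloor m/2\rfloor$. Write inputs as $(u^1,u^2)\in\R^k\times\R^k$, ignoring one coordinate if $m$ is odd. Let $\Xc$ be the product of the closed unit ball of $\R^k$ and $[-1,1]$, with the maximum of the two Euclidean distances. The map
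\[
f\big((y,z),(u^1,u^2)\big)=\big(\chi(u^1),\,\chi(\langle y,u^2\rangle)\big)
\]
belongs to $\Sc(m,\infty)$.

Fix $\delta\in(0,1]$ and let $r=\kappa(\delta/\sqrt p)^p$. For $t\le0$, take independent variables $O_t$, $\zeta_t$, and $B_t$. Here $O_t$ is Haar distributed on the orthogonal group $O(k)$, $\zeta_t$ is uniform on $\{-1,1\}^{k-1}$, and $B_t$ is Bernoulli with mean $r$. Put
\[
v_t=O_te_1,\qquad \tau_t^\pm=O_{t-1}(\pm1,\zeta_t),\qquad U_t^\pm=(\delta v_t,\ B_t\tau_t^\pm/\delta),
\]
and let $\Xi^\pm$ be the law of $(U_t^\pm)_{t\le-1}$.

\emph{Contractivity.} Let $h\in\R^k$ and $h'=O_{t-1}^{\top}h$. Given the hidden past, $|\langle h,\tau_t^\pm\rangle|$ has, by symmetry, the law of $|\sum_{i=1}^k h_i'\epsilon_i|$ with independent uniform signs $\epsilon_i$. By Khintchine's inequality, its conditional $L^p$-norm is at most $\sqrt p\,|h|$. The conditional expectation in \eqref{eq:contr} is thus at most $r(\sqrt p/\delta)^p|y-y'|^p=\kappa|y-y'|^p$. Both inputs are contractive block factors.

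\emph{The outputs are far apart.} Since $\langle v_{t-1},\tau_t^\pm\rangle=\pm1$, the states are $X_t^\pm=(\delta v_t,\pm B_t)$. The last coordinate equals $1$ with probability $r$ in one case and is never positive in the other. Hence
\[
W_p(\nu^{\Xi^+},\nu^{\Xi^-})\ge w_{-1}r^{1/p}=w_{-1}\rho\,\delta/\sqrt p .
\]

\emph{The inputs are close.} For each sign, the triples $(v_{t-1},\tau_t^\pm,B_t)$ are iid. The pair $(v_{t-1},\tau_t^\pm)$ has the unique invariant law on the $O(k)$-orbit
\[
\{(v,\tau)\colon|v|=1,\ |\tau|^2=k,\ \langle v,\tau\rangle=\pm1\}.
\]
The map $(v,\tau)\mapsto(v-2\tau/k,\tau)$ is equivariant and takes the first orbit to the second, so it transports one law to the other. Set $v'_{t-1}=v_{t-1}-2B_t\tau_t^+/k$. Considering $B_t=0$ and $B_t=1$ separately, we see that the iid pairs $(v'_{t-1},B_t\tau_t^+)$ have the law of $(v_{t-1},B_t\tau_t^-)$. Thus the process $U_t'=(\delta v_t',B_t\tau_t^+/\delta)$ has law $\Xi^-$. Since $|U_t'-U_t^+|=2\delta B_{t+1}/\sqrt k$,
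\[
W_p(\Xi^+,\Xi^-)\le2\delta r^{1/p}/\sqrt k\le2\delta^2/\sqrt k .
\]

Take for $\delta$ the largest power of $1/2$ not exceeding $\min\{1,k^{1/4}\sqrt{\eps/2}\}$. Since $k\ge m/3$, the claim follows. For $m=\infty$, define $f$ by the same formula with $\ell^2$ in place of $\R^k$. This system contains the examples for all finite $k$, and we take $\delta=1$ and $k$ large.
\end{proof}

A single neuron cannot amplify by a large factor in one step. It does so by staying near its unstable fixed point for a long time.

\begin{proof}[Proof of Theorem~\ref{thm:gain}(ii)]
First let $f(x,u)=\tanh(Lx+u)$ with $L>1$. The map $g(y)=\tanh(Ly)$ has a fixed point $\bar y\in(0,1)$. It is an increasing homeomorphism of $[0,\bar y]$ with $g(y)>y$ in the interior. Put $y_j=g^j(\bar y/2)$ for $j\in\Z$. By concavity, $g(y)\ge(y_1/y_0)y$ on $[0,y_0]$, so $y_{-j}$ decays geometrically. Moreover,
\[
y_{-j-1}=\frac{\operatorname{artanh}y_{-j}}{L}\le\frac{y_{-j}}{L(1-y_{-j}^2)} .
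\]
The product $C_1=\prod_{j\ge0}(1-y_{-j}^2)^{-1}$ is finite, and $y_{-n}\le C_1L^{-n}$ for all $n\ge0$.

Fix $n\ge1$ and let $\delta=Ly_{-n}$. For $R>L$, the maps $f(\cdot,\pm R)$ have Lipschitz constant at most $L_R=L/\cosh^2(R-L)$ on $[-1,1]$. Take $R$ so large that $r=(\kappa-L_R^p)/L^p$ is positive. Let $B_t$ be Bernoulli with mean $r$ and let $S_t$ be uniform signs, all independent. Call $t$ \emph{closing} if it ends a run of exactly $n$ ones, that is, if
\[
(B_{t-n-1},\dots,B_t)=(0,1,\dots,1,0).
\]
Put $S_t^\pm=\pm S_{t-n}$ if $t$ is closing and $S_t^\pm=S_t$ otherwise. Let $\Xi^\pm$ be the law of
\[
U_t^\pm=\begin{cases}
RS_t^\pm&\text{if }B_t=0,\\
\delta S_t^\pm-LS_{t-1}^\pm&\text{if }(B_{t-1},B_t)=(0,1),\\
0&\text{if }(B_{t-1},B_t)=(1,1).
\end{cases}
\]

\emph{Contractivity.} The variable $B_t$ is independent of the hidden past, and $rL^p+(1-r)L_R^p\le\kappa$. So both inputs are contractive block factors.

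\emph{The inputs are close.} Given $\Seq B$, the pairs $\{t-n,t\}$ with $t\le-1$ closing are disjoint. The signs $S_t^\pm$ are independent and uniform apart from the constraints $S_t^\pm=\pm S^\pm_{t-n}$ on these pairs. Reversing $S^+_{t-n}$ for every closing $t$ therefore turns $\Seq S^+$ into a copy of $\Seq S^-$. Since $B_{t-n}=1$, this sign enters the displayed formula only at time $t-n$, where the input changes by $2\delta$. A given time is closing with probability at most $r^n\le(\rho/L)^{pn}$. Hence
\begin{equation}\label{eq:cost}
W_p(\Xi^+,\Xi^-)\le\sum_{t\le-1}w_{t-n}\,2\delta\,(\rho/L)^n\le2C_1L\,e^{-(a+b+2\ell)n}.
\end{equation}

\emph{The outputs are far apart.} Keep $n$ fixed and let $R\to\infty$, so that $r\uparrow r_\infty=(\rho/L)^p$. Realize the $B_t$ by thresholding fixed uniform variables at $r$. Almost surely, each $B_t$ is eventually constant, and the limiting sequence has infinitely many zeros. At a zero, $X_t^\pm\to S_t^\pm$. At the $j$-th step of a run of ones that starts at time $t_0$, the state consequently tends to $S_{t_0}g^j(\delta/L)=S_{t_0}y_{j-n}$.

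All limits lie in $T=\{\pm1\}\cup\{\pm y_j\colon j\in\Z\}$. The points $y_0$ and $1$ are at distance at least some $\Delta>0$ from every other point of $T$, and $\Delta$ does not depend on $n$. The limit of $(X_{-2}^\pm,X_{-1}^\pm)$ equals $(y_0,1)$ exactly when $-1$ is closing and $S_{-n-1}=S_{-1}^\pm=1$. This has probability $\frac12(1-r_\infty)^2r_\infty^n$ for the sign $+$ and probability zero for the sign $-$. Any coupling of the limits must move this mass by at least $\Delta$ in one coordinate. By bounded convergence, for $R$ large enough,
\begin{equation}\label{eq:gain}
W_p(\nu^{\Xi^+},\nu^{\Xi^-})\ge\tfrac12w_{-2}\Delta\big(\tfrac12(1-r_\infty)^2\big)^{1/p}e^{-(a+\ell)n}.
\end{equation}
Given $\eps\le1$, take the least $n\ge1$ for which the right side of \eqref{eq:cost} is at most $\eps$. Then \eqref{eq:gain} gives $\omega_f(\eps)\ge c\,\eps^{(a+\ell)/(a+b+2\ell)}$.

For $f(x,u)=\chi(x+u)$, use the same inputs with $L=1$, $R=2$, $\delta=1/2$, and $r=\kappa$. The maps $f(\cdot,\pm2)$ are constant, so no limit is needed. The state is $S_t^\pm$ at a zero and $S_{t_0}/2$ throughout a run that starts at $t_0$. Unless $-1$ is closing, the event $(X_{-2}^\pm,X_{-1}^\pm)=(1/2,1)$ does not depend on the sign $\pm$. Its two probabilities thus differ by $\frac12(1-\kappa)^2\kappa^n$. So \eqref{eq:cost} and \eqref{eq:gain} hold with $\ell=0$, $C_1=1$, $r_\infty=\kappa$, and $\Delta=1/2$, and they give the exponent $a/(a+b)$.
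\end{proof}

\subsection{Proof of the GARCH theorem}

Let $\Lambda(z)=\log\int(\gamma u)^z\,\xi(du)$. This function is finite and convex on $\R$, it is negative at $1$, and it tends to infinity as $z\to\infty$. So there is exactly one $s>1$ with $\Lambda(s)=\log\gamma$, which is the equation in the theorem, and $\lambda=\Lambda'(s)$ is positive.

For the upper bound we cap the products that make up $X_t$. The amount lost under $\Xi'$ is then controlled by the higher moments of $\Xi$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:garch}]
Couple $\Seq U\sim\Xi$ and $\Seq U'\sim\Xi'\in\Mc(f)$ with $\E\,d_{\US}(\Seq U,\Seq U')\le\eps_0$. Fix $\delta\in(0,1-1/s)$ and put $\vartheta=(1-\delta)(1-1/s-\delta)$. Constants $C$ may depend on $\delta,\xi,\beta,\kappa,\gamma$. Fix $t$ and let $\eps=\eps_0/w_t$, so that
\[
\sum_{j\ge0}\gamma^{-j}\,\E|U_{t-j}-U'_{t-j}|\le\eps .
\]
It suffices to show that $\E|X_t-X_t'|\le C\eps^\vartheta$, because $\sum_tw_t^{1-\vartheta}<\infty$ and $\delta$ is arbitrary. Both states have mean at most $1/(1-\kappa)$, so we may assume $\eps\le1$.

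Fix $n\ge1$. Put $M=\eps^{-1/s}$ and $P_0=1$, and for $1\le k\le n$ put
\[
A_k=\gamma U_{t-n+k},\qquad P_k=\min\{A_kP_{k-1},M\},\qquad Q_k=(A_kP_{k-1}-M)_+ .
\]
Define $A_k',P_k',Q_k'$ in the same way from $\Seq U'$. By telescoping, $A_1\cdots A_n-P_n=\sum_kQ_kA_{k+1}\cdots A_n$, and likewise with primes. Each $A_k$ and each $A_k'$ has conditional mean at most $\kappa\gamma<1$ given the past of its own process. Therefore
\begin{equation}\label{eq:split}
\E|A_1\cdots A_n-A_1'\cdots A_n'|\le\E|P_n-P_n'|+\sum_{k=1}^n(\E Q_k+\E Q_k').
\end{equation}

We have $\sum_k\E|A_k-A_k'|\le\gamma^n\eps$ and, by induction, $|\log P_k-\log P_k'|\le\sum_{i\le k}|\log A_i-\log A_i'|$. Since $A_i,A_i'\ge\beta$ and $P_k,P_k'\le M$, it follows that
\[
\E|P_k-P_k'|\le M\gamma^n\eps/\beta .
\]
Next, $Q_k\le M^{1-s}(A_1\cdots A_k)^s$. Independence and $\E A_i^s=\gamma$ give $\E Q_k\le M^{1-s}\gamma^n=M\gamma^n\eps$. Finally,
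\[
Q_k'\le Q_k+M|A_k-A_k'|+\eps^{-\delta}|P_{k-1}-P_{k-1}'|+MA_k\mathbf 1_{\{A_k>\eps^{-\delta}\}},
\]
and $\E[A_k\mathbf 1_{\{A_k>\eps^{-\delta}\}}]\le\eps\,\E A_k^{1+1/\delta}$. Hence $\E Q_k'\le CM\gamma^n\eps^{1-\delta}$. Dividing \eqref{eq:split} by $\gamma^n$, we obtain
\[
\E|U_t\cdots U_{t-n+1}-U'_t\cdots U'_{t-n+1}|\le Cn\,\eps^{1-1/s-\delta}.
\]
The left side is also at most $2\kappa^n$. The geometric mean of these two bounds, with weights $1-\delta$ and $\delta$, is at most $Cn\kappa^{\delta n}\eps^\vartheta$. Summing over $n$ finishes the proof.
\end{proof}

For the lower bound we correlate the two ends of a window whenever the product of the inputs between them is unusually large.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:garch}]
The law $\xi$ is not a point mass. Multiply it by the densities $1\pm\delta(\mathbf 1_{(\bar u,\infty)}-\xi((\bar u,\infty)))$ with a small fixed $\delta>0$. This gives laws $\xi^\pm$ with $\xi=\frac12(\xi^++\xi^-)$ and with means $\bar u\pm h$, where $0<h\le\kappa-\bar u$.

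Fix $n\ge1$. Take $Y_t^\pm\sim\xi^\pm$, uniform signs $S_t$, and Bernoulli variables $B_t$ with mean $1/(n+2)$, all independent. Put $Y_t=Y_t^{S_t}$, which has law $\xi$, and $K_t=\lceil n\log(\gamma Y_t)\rceil$. Call $t\le-1$ \emph{marked} if $(B_{t-n-1},\dots,B_t)=(0,\dots,0,1)$, and call $\{t-n-1,\dots,t\}$ its \emph{window}. The windows of distinct marked times are disjoint, and a given time is marked with probability at least $1/(e(n+2))$. Call a marked time $t$ \emph{closing} if the event
\[
E_t=\{K_{t-n}+\dots+K_{t-1}\ge\lambda n^2\}
\]
occurs. Let $\Xi'$ be the law of
\[
U_t'=\begin{cases}Y_t^{S_{t-n-1}}&\text{if $t$ is closing},\\ Y_t&\text{otherwise.}\end{cases}
\]

\emph{Contractivity.} The vectors $Z_t=(B_t,S_t,K_t,Y_t^+,Y_t^-)$ are iid. Their first three coordinates are discrete, so $U_t'$ is a continuous function of $Z_{t-n-1},\dots,Z_t$. Given the hidden past, $B_t$, and $S_t$, it has law $\xi^+$ or $\xi^-$. Thus $\Seq U'$ is a contractive block factor.

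Given $\Seq B$, the restrictions of $\Seq U'$ to the windows and to the remaining single times are independent, and the latter have law $\xi$. In a window, the $n$ interior entries are iid with law $\xi$ and determine $E_t$. Given them, each endpoint has law $\xi$. The endpoints are independent off $E_t$, and on $E_t$ their product has mean $\bar u^2+h^2$. In particular, $\Xi'$ has marginal $\xi$, and a window with one endpoint deleted consists of iid entries.

\emph{The probability of $E_t$.} Let $G=\sum_{i=1}^n\log(\gamma Y_{t-i})$. Then $\{G\ge\lambda n\}\subseteq E_t\subseteq\{G\ge\lambda n-1\}$. Since $\Lambda$ is finite everywhere and $\lambda=\Lambda'(s)$ with $s>0$, Cram\'er's theorem \cite[Section~2.2]{DZ} gives $\mathbb P(G\ge\lambda n)=e^{-n(s\lambda-\Lambda(s))+o(n)}$. Markov's inequality for $e^{sG}$ gives the matching upper bound for the larger event. Hence
\[
\pi_n:=\mathbb P(E_t)=\gamma^ne^{-s\lambda n+o(n)} .
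\]

\emph{The inputs are close.} For every closing $t$, replace $U'_{t-n-1}$ by a fresh sample from $\xi$. By the description above, the resulting sequence has law $\Xi$. The replaced entry $Y_{t-n-1}$ is independent of the event that $t$ is closing. Therefore
\[
W_1(\Xi,\Xi')\le\sum_{t\le-1}w_{t-n-1}\,2\bar u\,\pi_n\le2\gamma^{-n}\pi_n=:\eps_n=e^{-s\lambda n+o(n)} .
\]

\emph{The outputs are far apart.} Given $\Seq B$, the mean of $U'_{-1}\cdots U'_{-k}$ factorizes. A window contained in $\{-k,\dots,-1\}$ contributes the factor
\[
\bar u^{n+2}+h^2\,\E[Y_{t-n}\cdots Y_{t-1}\mathbf 1_{E_t}]\ge\bar u^{n+2}+h^2\gamma^{-n}e^{\lambda n-1}\pi_n .
\]
Every other entry contributes $\bar u$. So the mean is at least $\bar u^k$ for all $k$. Keeping only the excess for $k=n+2$ on the event that $-1$ is marked, we get
\[
W_1(\nu^\Xi,\nu^{\Xi'})\ge w_{-1}(\E X'_{-1}-\E X_{-1})\ge\frac{w_{-1}h^2\gamma^{-n}e^{\lambda n}\pi_n}{e^2(n+2)}=e^{-(s-1)\lambda n+o(n)} .
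\]
Given a small $\eps$, take the least $n$ with $\eps_n\le\eps$. Then $\log(1/\eps)=s\lambda n+o(n)$, and the last expression equals $\eps^{1-1/s+o(1)}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined how far the continuity statement in the stochastic echo state theorem can be strengthened for geometric weights. For bounded systems that are Lipschitz in the input and satisfy $\rho\gamma<1$, it improves to a square-root law that does not depend on how much the states can be expanded. The exponent, the dependence on the input dimension, and the gain from a known Lipschitz constant are all optimal. On unbounded state spaces the tails of the output govern the exponent, as the GARCH model shows.

Two questions are left open. In the borderline case $\rho\gamma=1$, our examples give a lower bound of order $\sqrt\eps$, and enlarging $\kappa$ gives upper bounds with every exponent below $1/2$. We have not determined whether a logarithmic factor occurs. Secondly, Theorem~\ref{thm:gain} is a worst-case statement over input laws. It would be interesting to find the exponent of a given echo state network at a given iid input, in the manner of Theorem~\ref{thm:garch}.

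\appendix
\section{Proofs of remarks}

The first lemma justifies Remark~\ref{rem:filter}.

\begin{lemma}\label{lem:filter}
Let $\Xi_1,\Xi_2,\dots$ be laws of contractive block factors. There are a Polish space $\Zc$ and a continuous, causal, time-invariant surjection $V\colon\Zc^{\Z_-}\to\Uc^{\Z_-}$ such that each $\Xi_i$ is the law of $V(\Seq Z)$ for an iid sequence $\Seq Z$, with \eqref{eq:contr} holding conditionally on the past of $\Seq Z$.
\end{lemma}

\begin{proof}
Let $\Zc_i$ and $\psi_i$ be the hidden space and the block map of $\Xi_i$. Put $\Zc=\{0,1,2,\dots\}\times\Uc\times\prod_i\Zc_i$. If the first coordinate of $z_t$ is $i\ge1$, obtain $V(\Seq z)_t$ by applying $\psi_i$ to the $\Zc_i$-coordinates of the block ending at $t$. If it is $0$, let $V(\Seq z)_t$ be the $\Uc$-coordinate of $z_t$. The first coordinate is discrete, so $V$ is continuous, and its other properties are evident. To generate $\Xi_i$, set the first coordinate to $i$, use the given hidden variables in $\Zc_i$, and keep all other coordinates constant.
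\end{proof}

The second lemma justifies Remark~\ref{rem:indep}, by the usual coupling argument for Markov chains.

\begin{lemma}\label{lem:indep}
Let $p=1$, $\kappa\gamma<1$, and $f\in\Sc(m,\infty)$. If $\Xi,\Xi'\in\Mc(f)$ are product measures, then $W_1(\nu^\Xi,\nu^{\Xi'})\le2W_1(\Xi,\Xi')/(1-\kappa\gamma)$.
\end{lemma}

\begin{proof}
Couple $U_t$ and $U_t'$ optimally for $d_{\Uc}$, independently over $t$. This coupling is optimal for $d_{\US}$, and $U_t$ is independent of $(X_{t-1},X'_{t-1})$. Hence $e_t=\E\,d(X_t,X_t')$ satisfies $e_t\le\kappa e_{t-1}+2\,\E\,d_{\Uc}(U_t,U_t')$. Multiplying by $w_t$ and summing gives $\sum_tw_te_t\le\kappa\gamma\sum_tw_te_t+2W_1(\Xi,\Xi')$.
\end{proof}

\end{document}
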